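# The Limits of Efficient Information Optimization for Shortest Paths with Gaussian Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent must choose a path in a directed acyclic graph with $m$ Gaussian edge weights, and may first obtain an estimate of the weights with total variance at most $C$. Rinehart and Dahleh showed that the expected saving is at most $r\sqrt C$, where $r$ is the radius of the path polytope. We ask how far this bound can be sharpened in polynomial time. For independent unit-variance weights with arbitrary means, and Gaussian side information, the optimal saving can be computed and attained to within $\epsilon r\sqrt C$ for every fixed $\epsilon>0$. Unless FPT = W[1], it cannot be so computed when $\epsilon$ is a computable function of $m$ decreasing to zero. In the same setting, for every fixed $\eta\in(0,1)$, it is NP-hard to distinguish a saving of at least $m^{1-\eta}$ from one of at most $\exp(-m^{1-\eta})$. For correlated weights and unrestricted side information, it is NP-hard to distinguish a saving of at least $(1-\epsilon)r\sqrt C$ from one of at most $\epsilon r\sqrt C$.**

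***Index Terms*—Approximation algorithms, computational complexity, estimation, shortest paths.**

## I. Introduction

Suppose that an agent must cross a network with random edge weights and may design a limited measurement of them before setting out. Rinehart and Dahleh [1] limit the measurement by a *capacity* $C$, the total variance of the resulting estimate. They prove that the expected saving lies between $0$ and $r\sqrt C$, where $r$ is the radius of the smallest ball containing the path polytope. For Gaussian weights, they propose designing the measurement through a convex surrogate, and they suggest that other approximations of the polytope be examined.

In this paper, we show what any efficient refinement of this approach can achieve. For independent unit-variance weights and Gaussian measurements, the interval of length $r\sqrt C$ can be shortened by every constant factor (Theorem 2). Unless FPT = W[1], it cannot be shortened by any computable factor that grows with the graph. Even an exponentially weak multiplicative approximation is NP-hard (Theorem 1 and Corollary 1). These lower bounds use unequal mean path lengths. For correlated weights and unrestricted measurements, the interval cannot be shortened by any constant factor unless P = NP (Theorem 3).

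Several works address related questions. The bounds in [2] are efficiently computable, but use only marginal moments. Exact evaluation of expected path lengths is #P-hard for discrete weights [3]. That difficulty differs from ours, since sampling evaluates any given design to inverse-polynomial additive error. Selecting observations is known to be hard in graphical models [4] and in Kalman filtering [5], where the unknown quantities are dependent. In Theorem 1, the weights are independent and the measurement may be any noisy linear map.

The closest algorithmic work is [6]. It gives additive approximation schemes for allocating one unit of variance to maximize the expected maximum of Gaussian variables. In our terms, this is the case of parallel edges with $C=1$. An efficient approximation scheme for probing for a maximum is given in [7]. Theorem 2 treats every acyclic graph and every capacity, and Corollary 1 shows that the exponent in its running time must depend on the accuracy. We know of no earlier inapproximability result for the problem in [1]. Theorem 3 takes its hardness from the subspace construction of [8], which follows [9]. Our contribution there is a reduction under which the bound of [1] is almost attained.

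Section II gives the formulation. Section III proves the lower bounds for independent weights, and Section IV gives the matching algorithm. Section V treats correlated weights, Section VI presents two examples, and Section VII concludes.

## II. Definitions, Notation, and Formulation

### A. Graphs and Side Information

Let $G$ be a directed acyclic graph with $m$ edges, each lying on a path from $s$ to $t$. Parallel edges are allowed. We regard the set $P$ of $s$–$t$ paths as a subset of $\{0,1\}^m$. Let $r$ be the radius of the smallest Euclidean ball containing $P$, and let $\ell$ be the largest number of edges on a path. Then $r\le\sqrt\ell$.

The weights are $W\sim N(\mu,\Lambda_W)$ with $\Lambda_W\succ0$. Given side information $Y$, the agent minimizes $p^T\hat W$ over $P$, where $\hat W=\mathrm E[W|Y]$. Write
$$X=\mu-\hat W,\qquad h(x)=\max_{p\in P}p^T(x-\mu).$$
The *value* of $Y$ is the expected saving $\mathrm E[h(X)]-h(0)$. Let $V(C)$ be its supremum subject to $\mathrm E\|X\|^2\le C$. This is $J(0)-J(C)$ in the notation of [1].

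### B. Gaussian Side Information

If $Y$ and $W$ are jointly Gaussian, then $X\sim N(0,\Lambda)$. The feasible *designs* are
$$\Gamma_G(C)=\{\Lambda : 0\preceq\Lambda\preceq\Lambda_W,\ \operatorname{Tr}\Lambda\le C\}.$$
For diagonal $\Lambda_W$, let $\Gamma_D(C)$ consist of the diagonal designs, which model independent sensors on the edges. Let $V_G(C)$ and $V_D(C)$ be the largest values over these sets. By [1, Theorem 1],
$$0\le V_D(C)\le V_G(C)\le V(C)\le r\sqrt C. \tag{1}$$

### C. Background Results

Let $X\sim N(0,\Lambda)$ with $\Lambda\preceq\lambda I$, and let $F$ be $a$-Lipschitz. Gaussian concentration [10, Theorem 5.5] states that
$$\mathrm E\,e^{z(F(X)-\mathrm EF(X))}\le e^{z^2a^2\lambda/2}\quad\text{for all real }z.$$
Hence $F(X)$ has variance at most $a^2\lambda$, and any $K$ such functions satisfy
$$\mathrm E\max_jF_j(X)\le\max_j\mathrm EF_j(X)+a\sqrt{2\lambda\ln K}. \tag{2}$$
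Write $y_+=\max\{y,0\}$. If $\mathrm EF(X)\le-D<0$, the inequality $y_+\le e^{zy}/z$ with $z=D/(a^2\lambda)$ gives
$$\mathrm E[F(X)_+]\le\frac{a^2\lambda}{D}\exp\Big(-\frac{D^2}{2a^2\lambda}\Big). \tag{3}$$

The *multicolored clique* problem asks whether a $k$-partite graph $H$, with vertex set $U$ and $k\ge2$ given nonempty classes, contains a $k$-clique. It is NP-hard, and W[1]-hard with parameter $k$. Under the exponential time hypothesis (ETH), it has no algorithm with running time $f(k)|U|^{o(k)}$ for computable $f$ [11, Chs. 13–14].

### D. Objective

An instance $\mathcal I=(G,\mu,\Lambda_W,C)$ has rational data and encoding length $|\mathcal I|$. We seek the accuracy, as a fraction of $r\sqrt C$, to which the values in (1) can be computed efficiently.

## III. Lower Bounds for Independent Edge Weights

### A. A Clique Gadget

Fix a multicolored clique instance $H$ and order its classes. A *route* is a possibly empty sequence of vertices from strictly increasing classes, with consecutive vertices adjacent. For $x\in\mathbb R^U$, define
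$$\psi(x)=\max_{\text{routes }R}\ \sum_{u\in R}(x_u-\theta),\qquad \theta=3+\big\lceil\sqrt{2\log_2k}\,\big\rceil .$$
Let $Z\sim N(0,1)$, $\phi=\mathrm E(Z-\theta)_+$, and $q=\Pr[Z\ge\theta+1]$. Since $\theta^2=O(\log k)$, we have $k^{-O(1)}\le q\le\phi<1$.

A route constrains only consecutive vertices. However, the coordinates exceeding $\theta$ form a random subset of the observed vertices. Every such subset is a route precisely when the observed vertices form a clique.

*Lemma 1:* There is an absolute positive integer $c_0$ such that $\beta=k^{-c_0}\le\phi$ and the following hold. Let $x\sim N(0,S)$ with $0\preceq S\preceq I$, and let $\tau=\operatorname{Tr}S$.

1. If $S$ is the coordinate projection onto a $k$-clique, then $\mathrm E\psi(x)=k\phi$.
2. If $H$ has no $k$-clique, then $\mathrm E\psi(x)\le(\phi-\beta)\tau+\beta(k-\tfrac12)$.

*Proof:* We always have $\psi(x)\le\sum_u(x_u-\theta)_+$. Equality holds in case 1, which proves that claim.

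For case 2, put $D=\phi\tau-\mathrm E\psi(x)$ and $s_u=S_{uu}$. For $0<s\le1$ and $y\ge\theta$, the ratio of the $N(0,s)$ density to the $N(0,1)$ density at $y$ is
$$s^{-1/2}e^{-y^2(1/s-1)/2}\le s^{(y^2-1)/2}\le s^2 .$$
Thus $\mathrm E(x_u-\theta)_+\le\phi s_u^2$, and
$$D\ge\phi\sum_us_u(1-s_u)\ge0. \tag{4}$$
This suffices if $\tau\le k-\frac12$. We may therefore assume $\tau>k-\frac12$ and prove $D\ge\beta\tau$.

Let $\kappa=q^4/(200k)$. We first show that $D\ge\phi\kappa$. By (4), we may assume $\sum_us_u(1-s_u)\le\kappa$. For $A=\{u:s_u>\frac12\}$, this gives
$$\sum_{u\in A}(1-s_u)+\sum_{u\notin A}s_u\le2\kappa .$$
Consequently $\big||A|-\tau\big|\le2\kappa$, and so $|A|\ge k$.

Take an independent $y\sim N(0,I-S)$. Let $x'$ equal $x+y$ on $A$ and zero elsewhere. Its coordinates in $A$ are independent standard normals, and $\mathrm E\|x-x'\|^2\le2\kappa$. Since $\psi$ is $\sqrt k$-Lipschitz,
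$$\mathrm E\psi(x)\le\mathrm E\psi(x')+q^2/10 .$$

With probability at least $q^2/2$, we have $\psi(x')\le\sum_u(x'_u-\theta)_+-1$. There are two cases.

- Suppose $A$ contains two vertices of one class. With probability $q^2$, both coordinates are at least $\theta+1$, and no route contains both vertices.
- Otherwise $|A|=k$, and $A$ contains two nonadjacent vertices. Consider the event that their coordinates are at least $\theta+1$ and all others are at most $\theta-1$. Its probability is at least $q^2(1-\frac k2e^{-(\theta-1)^2/2})\ge q^2/2$. A route containing both vertices must contain a third, which contributes at most $-1$.

It follows that $\mathrm E\psi(x')\le\phi|A|-q^2/2$. Therefore $D\ge q^2/2-q^2/10-2\kappa\ge\phi\kappa$.

If $\tau\le4k/\phi^2$, we conclude that $D\ge\phi^3\kappa\tau/(4k)$. For larger $\tau$, we have $\mathrm E\psi(x)\le\sqrt{k\tau}\le\phi\tau/2$, so $D\ge\phi\tau/2$. Thus any $\beta\le\phi^3\kappa/(4k)$ works, and this quantity is at least $k^{-O(1)}$. ■

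### B. Amplifying the Gap

The bound in Lemma 1 is affine in $\tau$, so it survives any division of the capacity among copies of the gadget. We place many copies in series and offer the agent a bypass.

*Theorem 1:* There is an absolute positive integer $c_1$ with the following property. Fix $\eta\in(0,1)$, and let $V_*$ be either $V_G$ or $V_D$. From $H$, one can construct in polynomial time an instance with $\Lambda_W=I$, nonnegative integer means, and $m\ge|U|$, together with an integer
$$\Delta\ge\max\{4m^{1-\eta},\ k^{-c_1}r\sqrt C\},$$
such that:

- if $H$ has a $k$-clique, then $V_*(C)\ge\Delta$;
- otherwise, $V_*(C)\le\exp(-m^{1-\eta})$.

*Proof:* Put $b=32k/\beta$. A *stage* has an entry, an exit, and one *strand* for each $u\in U$. A strand is a directed path of $b^4$ edges, the first with mean $\theta b^2$ and the rest with mean zero. We add edges of mean zero, called *links*:

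- from the entry to the exit and to the start of each strand;
- from the end of each strand to the exit;
- from the end of strand $u$ to the start of strand $u'$, whenever $u,u'$ are adjacent and $u$ is in the earlier class.

Paths through a stage correspond to routes and use at most $2k$ links.

Let $m_0$ be the number of edges in a stage, and set
$$N=m_0^{\lceil4/\eta\rceil},\qquad \Delta=4Nkb=N\beta b^2/8 .$$
Choose an integer $T$ with $\Delta\le Nb^2k\phi-T\le2\Delta$. This requires $\phi$ only to inverse-polynomial accuracy, and $T\ge0$ because $\beta\le\phi$.

Join $s$ to $t$ by an edge of mean $T$ followed by $N$ stages in series. Also join them by a single *bypass* edge $e_0$ of mean zero. Take $C=Nk$ for $V_G$ and $C=Nkb^4$ for $V_D$.

We have $m=Nm_0+2$, $m_0\le m^{\eta/4}$, and $\Delta\ge512N$. Hence
$$\Delta\ge256\,m^{1-\eta/4}. \tag{5}$$
Also $r^2\le\ell\le4Nkb^4$. Thus $r\sqrt C\le2Nkb^4\le b^3\Delta\le k^{c_1}\Delta$ for $c_1=3c_0+18$.

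Define the $\sqrt m$-Lipschitz function
$$F(X)=\max_{p\in P:\ e_0\notin p}p^T(X-\mu)-X_{e_0}.$$
Since $h(0)=0$ and $\mathrm EX_{e_0}=0$, the value of a design is $\mathrm E[F(X)_+]$.

Let $x^{(i)}_u$ be $b^{-2}$ times the sum of $X_e$ over strand $u$ of stage $i$. These are coordinates of $X$ along orthonormal vectors, so the covariance $S_i$ of $x^{(i)}$ satisfies $S_i\preceq I$. The sum $\sum_i\operatorname{Tr}S_i$ is at most $\operatorname{Tr}\Lambda$ in general, and at most $b^{-4}\operatorname{Tr}\Lambda$ for diagonal $\Lambda$. In both versions it is at most $Nk$.

Suppose $H$ has a $k$-clique, and consider its strands in all stages. For $V_G$, let $\Lambda$ project onto the span of their indicator vectors. For $V_D$, let $\Lambda$ be the coordinate projection onto their edges. These designs are feasible, and Lemma 1 gives $\mathrm EF(X)=Nb^2k\phi-T\ge\Delta$.

Now suppose there is no $k$-clique, and take any feasible design. By Hölder's inequality, the links on any path contribute at most $(2Nk)^{3/4}\|X\|_4$. Since $\Lambda_{ee}\le1$, the expectation of this quantity is at most
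$$(2Nk)^{3/4}(3C)^{1/4}\le4Nkb=\Delta .$$
Summing the bound of Lemma 1 over the stages yields
$$\mathrm EF(X)\le Nb^2(k\phi-\beta/2)+\Delta-T\le-\Delta . \tag{6}$$
Finally, (3) and (5) show that the weaker condition $\mathrm EF(X)\le-\Delta/2$ already implies
$$\mathrm E[F(X)_+]\le m^{\eta/4}\exp(-2m^{1-\eta/2})\le\exp(-m^{1-\eta}). \tag{7}$$
■

*Corollary 1:* Fix $\eta\in(0,1)$. The following hold for both $V_*=V_G$ and $V_*=V_D$, even when $\Lambda_W=I$.

1. It is NP-hard to distinguish $V_*(C)\ge m^{1-\eta}$ from $V_*(C)\le\exp(-m^{1-\eta})$.
2. Unless FPT = W[1], no polynomial-time algorithm estimates $V_*(C)$ to within $\epsilon(m)r\sqrt C$, for any computable function $\epsilon(m)$ decreasing to zero.
3. For computable $f$, error $\epsilon r\sqrt C$ cannot be achieved for all $\epsilon$ in time $f(\epsilon)|\mathcal I|^{O(1)}$ unless FPT = W[1], nor in time $f(\epsilon)|\mathcal I|^{o(\epsilon^{-1/c_1})}$ unless ETH fails.
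4. Unless NP $\subseteq$ BPP, no polynomial-time algorithm always finds a feasible design of value at least $\exp(-m^{1-\eta})V_*(C)$.

*Proof:* Claim 1 is immediate. An estimate with error at most $\frac14k^{-c_1}r\sqrt C\le\Delta/4$ decides the clique instance, which proves claim 3. For claim 2, first add isolated vertices to $H$ until $\epsilon(|U|)\le\frac14k^{-c_1}$. The number required is bounded by a computable function of $k$.

For claim 4, suppose $H$ has a $k$-clique. The design found then has value greater than $\exp(-m^{1-\eta})$, so $\mathrm EF(X)>-\Delta/2$ by (7). If there is no $k$-clique, (6) holds. Since $F(X)$ has variance at most $m$ and $\Delta\ge256\sqrt m$, sampling distinguishes these cases. ■

## IV. A Matching Approximation Scheme

Throughout this section, $\Lambda_W$ is diagonal and $C>0$. We contract every edge that lies on all paths, which changes none of $r$, $V_G$, and $V_D$. If no edges remain, the value is zero. Otherwise Menger's theorem gives two edge-disjoint paths. One of them avoids at least half the edges of a path with $\ell$ edges, so $(2r)^2\ge\ell/2$. It therefore suffices to achieve error $O(\epsilon)\sqrt{\ell C}$.

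### A. Graph Reduction Using Checkpoints

For $v$ reachable from $u$, define $h_{uv}$ and $\ell_{uv}$ as $h$ and $\ell$, using $u$–$v$ paths. Let $\mathcal E_{uv}$ be the set of edges on these paths. The function $h_{uv}$ is $\sqrt{\ell_{uv}}$-Lipschitz.

A sequence of *checkpoints* consists of distinct vertices $s=v_0,\dots,v_j=t$ in order along a path. By acyclicity, the sets $\mathcal E_{v_{i-1}v_i}$ are disjoint. Moreover,
$$\sum_i\ell_{v_{i-1}v_i}\le\ell,\qquad \sum_ih_{v_{i-1}v_i}(x)\le h(x). \tag{8}$$
Let $x_A$ denote $x$ with its coordinates outside $A$ set to zero. The next lemma says that the agent loses little by committing in advance to checkpoints with bounded capacity between them.

*Lemma 2:* Let $X\sim N(0,\Lambda)$ with $\Lambda\preceq\lambda I$ and $\operatorname{Tr}\Lambda\le C$, and let $B\ge2$. There are checkpoints and sets $A_i\subseteq\mathcal E_{v_{i-1}v_i}$ with $\sum_{e\in A_i}\Lambda_{ee}\le B\lambda$ such that
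$$\sum_i\mathrm E\,h_{v_{i-1}v_i}(X_{A_i})\ge\mathrm Eh(X)-11\sqrt{\frac{\ell C\ln B}{B}} .$$

*Proof:* Put $K=C/(B\lambda)$. If $K\le1$, use the checkpoints $s,t$ and all edges. Otherwise, order the edges so that every path traverses them in increasing order. Cut this order greedily into $n$ blocks of total variance at most $B\lambda$. Each block but the last has variance at least $B\lambda/2$, so $n\le3K$.

Let $p=p(X)$ attain $h(X)$, with ties broken by a fixed order, and put $q_e=\Pr[e\in p]$. Since $\sum_eq_e\le\ell$, the Hölder and Cauchy–Schwarz inequalities give, for every $\delta>0$,
$$\mathrm E\sum_{e:\,q_e<\delta}p_e|X_e|\le\sum_{e:\,q_e<\delta}q_e^{3/4}(3\Lambda_{ee}^2)^{1/4}\le(3\delta)^{1/4}\sqrt{\ell C}. \tag{9}$$
Call an edge *heavy* if $q_e\ge B^{-2}$, and *light* otherwise. There are at most $B^2\ell$ heavy edges.

Make each heavy edge a *gate* with probability $\rho=\min\{1,BK/\ell\}$, independently of everything else. The expected number of gates is at most $B^3K$. Call a heavy edge of $p$ *loose* unless it lies between the first and last gates of $p$ in its block, inclusive. In a block where $p$ has no gate, all its heavy edges are loose.

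Given $X$, the expected number of loose edges in a block is at most $2(1-\rho)/\rho\le2\ell/(BK)$. The expected total is thus at most $6\ell/B$. By Cauchy–Schwarz,
$$\mathrm E\sum_{e\text{ loose}}|X_e|\le\sqrt{6\ell C/B}. \tag{10}$$

The *itinerary* of a path records its first and last gates in each block, if any. If the blocks contain $g_1,\dots,g_n$ gates, the number $L$ of itineraries is at most $\prod_i(1+g_i)^2$. By concavity, and because $n\ln(1+a/n)$ increases with $n$ for $a>0$,
$$\mathrm E\ln L\le2n\ln(1+B^3K/n)\le6K\ln(1+B^3/3)\le18K\ln B. \tag{11}$$

An itinerary $\sigma$ determines checkpoints: $s$, $t$, the initial vertices of its first gates, and the final vertices of its last gates. For the segment from $u$ to $v$ spanning the recorded gates of a block, let $A_i$ consist of that block's heavy edges in $\mathcal E_{uv}$. For every other segment, let $A_i$ be empty. Define
$$F_\sigma(x)=\sum_ih_{v_{i-1}v_i}(x_{A_i}).$$
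This is a maximum of affine functions whose gradients are 0–1 vectors with at most $\ell$ ones. It is therefore $\sqrt\ell$-Lipschitz.

Evaluating each term along $p$, for the itinerary of $p$, gives
$$h(X)\le\max_\sigma F_\sigma(X)+\sum_{e\in p\text{ light or loose}}|X_e| .$$
Apply (2) for fixed gates, and then average over the gates using (9)–(11). Some choice of gates and some itinerary $\sigma$ satisfy
$$\mathrm Eh(X)-\mathrm EF_\sigma(X)\le\big(6\sqrt{\ln B}+3^{1/4}+\sqrt6\big)\sqrt{\ell C/B}.$$
For $B\ge2$, the coefficient is at most $11\sqrt{\ln B}$. ■

### B. Information Optimization at Bounded Capacity

Let $\Phi_{uv}(c)$ be the maximum of $\mathrm Eh_{uv}(X)$ over $X\sim N(0,\Lambda)$ with $0\preceq\Lambda\preceq I$ and $\operatorname{Tr}\Lambda\le c$. In this subsection, "feasible" refers to these constraints. The next proof uses a random dimension reduction of the kind used in [12].

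*Lemma 3:* Let $0<c\le B$, and let $d$ be a positive integer. There are a feasible design and a set $Q$ of at most $(4d+1)^d$ paths from $u$ to $v$ such that
$$\mathrm E\max_{p\in Q}p^T(X-\mu)\ge\Phi_{uv}(c)-(B+4)\sqrt{\ell_{uv}c/d}.$$

*Proof:* Put $a=\sqrt{\ell_{uv}c}$, and let $\Lambda$ attain $\Phi_{uv}(c)$. Let $A$ have $d$ independent $N(0,\Lambda/d)$ columns, and let $Z\sim N(0,I_d)$ be independent of $A$. Given $Z$, the vector $AZ$ has law $N(0,\|Z\|^2\Lambda/d)$. Since
$$\mathrm E\big|\|Z\|/\sqrt d-1\big|\le\mathrm E\big|\|Z\|^2/d-1\big|\le\sqrt{2/d},$$
we have $\mathrm Eh_{uv}(AZ)\ge\Phi_{uv}(c)-a\sqrt{2/d}$.

To restore feasibility, put
$$\xi=\|AA^T-\Lambda\|_F+|\operatorname{Tr}(AA^T-\Lambda)|/c,\qquad \bar A=A/\sqrt{1+\xi}.$$
Then $\bar A\bar A^T$ is feasible. The second moments of the two terms of $\xi$ are, respectively,
$$\frac{(\operatorname{Tr}\Lambda)^2+\operatorname{Tr}(\Lambda^2)}{d}\le\frac{2B^2}{d},\qquad \frac{2\operatorname{Tr}(\Lambda^2)}{c^2d}\le\frac2d .$$
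Consequently,
$$\mathrm E\|(A-\bar A)Z\|\le\tfrac12\mathrm E[\xi\|AZ\|]\le(B+1)\sqrt{c/(2d)}.$$
We may thus fix a realization of $\bar A$ with $\mathrm Eh_{uv}(\bar AZ)\ge\Phi_{uv}(c)-(B+3)a/\sqrt{2d}$.

The points $\bar A^Tp$ lie in a ball of radius $a$ in $\mathbb R^d$. By the volume bound for nets, this ball can be divided into at most $(4d+1)^d$ parts of diameter at most $a/d$. From each occupied part, keep a path of least mean length. Restricting to these paths loses at most $(a/d)\mathrm E\|Z\|\le a/\sqrt d$. ■

From here on, $1/\epsilon\ge2$ is an integer, $B=\epsilon^{-3}$, and constants in $O(\epsilon)$ are absolute. The following algorithmic version of Lemma 3 is proved in the Appendix.

*Lemma 4:* For fixed $\epsilon$ and rational $0\le c\le B$, one can compute in polynomial time a feasible design supported on $\mathcal E_{uv}$ and a number $f_{uv}(c)$ such that
$$\Phi_{uv}(c)-O(\epsilon)\sqrt{\ell_{uv}c}\le f_{uv}(c)\le\mathrm Eh_{uv}(X).$$

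We also use an elementary quadrature. Suppose $X=AZ$, with $Z\sim N(0,I_d)$ and $\|A\|_F^2\le c$. Replace each coordinate of $Z$ by a centered approximation with $(1/\epsilon)^{O(1)}$ values and mean-square error at most $\epsilon^2$, keeping the coordinates independent. This changes $X$ by at most $\epsilon^2c$ in mean square. The expectation of a $\sqrt{\ell_{uv}}$-Lipschitz function of $X$ can therefore be computed to within $O(\epsilon)\sqrt{\ell_{uv}c}$ using $(1/\epsilon)^{O(d)}$ evaluations.

### C. The Algorithm

*Theorem 2:* For each fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds a feasible design and a number $\underline V$ such that
$$V_*(C)-\epsilon r\sqrt C\le\underline V\le\text{the value of the design}$$
in each of the following cases, with $G$, $\mu$, and $C$ arbitrary:

1. $V_*=V_G$ and $\Lambda_W=I$;
2. $V_*=V_D$ and $\Lambda_W$ is diagonal.

In case 2, the running time is $|\mathcal I|^{O(\epsilon^{-12})}$.

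*Proof:* In case 1, put $\gamma=\epsilon^2C/m$. Apply Lemma 4 to every reachable pair $u,v$ and every multiple $c\le\min\{B,C\}$ of $\gamma$. By dynamic programming over the current vertex and the capacity used, maximize
$$\sum_if_{v_{i-1}v_i}(c_i)\quad\text{subject to}\quad\sum_ic_i\le C$$
over checkpoints and capacities. Output the sum of the selected designs, and let $\underline V$ be the maximum minus $h(0)$. The designs have disjoint supports, so their sum is feasible. By (8), its value is at least $\underline V$.

Lemma 2, applied to an optimal design with $\lambda=1$, gives checkpoints and capacities $c_i\le B$ with $\sum_ic_i\le C$ and
$$\sum_i\Phi_{v_{i-1}v_i}(c_i)-h(0)\ge V_G(C)-O(\epsilon)\sqrt{\ell C}.$$
Round each $c_i$ down to a multiple of $\gamma$. Scaling the corresponding design shows that this loses at most $\sqrt{\ell_{v_{i-1}v_i}\gamma}$. There are at most $m$ segments. By (8) and Cauchy–Schwarz, these losses and the errors of Lemma 4 sum to $O(\epsilon)\sqrt{\ell C}$.

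In case 2, put $\lambda=C/(\epsilon^2\ell)$ and $\gamma=\epsilon^6C/\ell$. Take an optimal diagonal design, and define $q_e$ as in Lemma 2. Set to zero every coordinate with $q_e<\epsilon^4$ or $\Lambda_{ee}>\lambda$. There are at most $\epsilon^2\ell$ coordinates of the second kind. Evaluating along the original optimal path and using (9) bounds the loss by $O(\epsilon)\sqrt{\ell C}$.

At most $\ell/\epsilon^4$ coordinates remain. Rounding their variances down to multiples of $\gamma$ removes an independent Gaussian component of total variance at most $\epsilon^2C$. This loses at most $\epsilon\sqrt{\ell C}$.

Now apply Lemma 2. Each local design has trace at most $B\lambda=\epsilon^{-11}\gamma$, so it is specified by a multiset of at most $\epsilon^{-11}$ edges. For every pair $u,v$, enumerate all such designs on $\mathcal E_{uv}$ that satisfy $\Lambda\preceq\Lambda_W$. Evaluate each by quadrature, subtract the error bound, and run the same dynamic program. This takes time $|\mathcal I|^{O(\epsilon^{-12})}$, and the errors sum as before.

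In both cases, rescaling $\epsilon$ by an absolute constant completes the proof. ■

*Remark 1:* For independent sensors, Theorem 2 and Corollary 1 show that, under ETH, the best exponent of $|\mathcal I|$ is $(1/\epsilon)^{\Theta(1)}$. In case 1, our exponent is exponential in a power of $1/\epsilon$. Neither algorithm is meant to be practical.

*Remark 2:* Concentrating information on two paths is advocated in [1]. Each local design in the Appendix is supported on $M(\epsilon)$ subpaths. Concatenating them shows that, when $\Lambda_W=I$, a design supported on $M(\epsilon)$ paths comes within $\epsilon r\sqrt C$ of $V_G(C)$, whatever the graph, means, and capacity.

## V. A Lower Bound for Correlated Edge Weights

We use the following result. It is the real version of the reduction in [8, Sec. 3, Lemmas 3.2 and 3.3 of the arXiv version], applied to the identity map from $\ell_2$ to $\ell_\infty$.

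*Proposition 1 ([8]):* For every $\alpha>0$, there is an integer $R$ such that, given a rational subspace $\mathcal S\subseteq(\mathbb R^R)^n$, it is NP-hard to distinguish the following cases.

- **Yes:** $\mathcal S$ contains a vector whose $n$ blocks are all standard basis vectors.
- **No:** every $x=(x_1,\dots,x_n)\in\mathcal S$ satisfies $\sum_i\|x_i\|_\infty\le\alpha\sqrt n\,\|x\|$.

*Theorem 3:* Fix $\epsilon\in(0,\frac12)$. For correlated Gaussian weights, it is NP-hard to distinguish
$$V(C)\ge(1-\epsilon)r\sqrt C\quad\text{and}\quad V_G(C)\ge r\sqrt{C/\pi}$$
from $V(C)\le\epsilon r\sqrt C$. This holds even when $\mu=0$, $C=1$, and $G$ is a series of bundles of parallel edges.

*Proof:* We may assume $\epsilon$ is rational. Put $k=\lceil1/\epsilon\rceil$, and apply Proposition 1 with $\alpha=\epsilon/(4\sqrt k)$. Place $n$ bundles of $Rk$ parallel edges in series, so that $\sqrt{n/2}\le r\le\sqrt n$.

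Identify $\mathbb R^m$ with $k$ copies of $(\mathbb R^R)^n$, where bundle $i$ consists of block $i$ of every copy. Let $\Pi$ be the orthogonal projection onto $\mathcal S^k$, and set
$$\Lambda_W=4\Pi+\nu I,\qquad \nu=\epsilon^2/(16m).$$

In the Yes case, $\mathcal S^k$ contains $k$ edge-disjoint paths $p_1,\dots,p_k$. The vectors $u_j=p_j/\sqrt n$ are orthonormal eigenvectors of $\Lambda_W$ with eigenvalue $4+\nu$. Let $\bar u$ be their average, and let $Y=\arg\min_ju_j^TW$. By symmetry,
$$\mathrm E[W|Y]=-a(u_Y-\bar u),\qquad a(1-1/k)=\mathrm E\max_ju_j^TW\ge2/\sqrt\pi>1.$$
Replacing $Y$, with a suitable probability, by an independent uniform index reduces $a$ to $(1-1/k)^{-1/2}$. The estimate then has norm one, and the indicated path has estimated length $-\sqrt{n(1-1/k)}$. Hence $V(1)\ge(1-\epsilon)r$. The Gaussian design $\frac12(u_1-u_2)(u_1-u_2)^T$ is feasible and has value at least $\sqrt{n/\pi}$.

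In the No case, every path $p$ and every $y=(y^{(1)},\dots,y^{(k)})\in\mathcal S^k$ satisfy
$$|p^Ty|\le\sum_{j,i}\|y^{(j)}_i\|_\infty\le\alpha\sqrt{nk}\,\|y\| .$$
For any feasible side information, $\mathrm E\|\Pi\hat W\|^2\le1$. Jensen's inequality also gives $\mathrm E\|(I-\Pi)\hat W\|^2\le\nu m$. Therefore
$$V(1)\le\alpha\sqrt{nk}+\sqrt{n\nu m}=\epsilon\sqrt n/2\le\epsilon r .$$
■

*Corollary 2:* Unless P = NP, there is no constant $\rho<1$ for which a polynomial-time algorithm computes, on all Gaussian instances, a bound $\overline V$ satisfying
$$V(C)\le\overline V\le V(C)+\rho\,r\sqrt C .$$

*Proof:* Such a bound separates the cases of Theorem 3 with $\epsilon=(1-\rho)/3$. ■

The bound of [1] achieves $\rho=1$, so it is optimal in this sense.

## VI. Examples

*Example 1:* Take three parallel edges, $W\sim N(0,I)$, and $C\le1$. The two-path design of [1, Lemma 4] has value $\sqrt{C/\pi}$. The design $\Lambda=\frac C2(I-\frac13\mathbf 1\mathbf 1^T)$, which induces the propeller partition of [13], has the larger value $\sqrt{9C/(8\pi)}$.

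This design is supported on the span of the path differences and satisfies $\mathrm E\|X\|=\sqrt{\pi C}/2$. That exceeds the maximum $\sqrt{2C/\pi}$ asserted in [1, Lemma 4], whose proof applies Jensen's inequality in the wrong direction. None of our results uses that lemma.

*Example 2:* Take $n$ parallel edges, $W\sim N(0,I)$, and $C=n$. Full information is feasible, so $V_G(C)=(1+o(1))\sqrt{2\ln n}$, while $r\sqrt C=\sqrt{n-1}$. By (2), a design supported on $M$ edges has value at most $\sqrt{2\ln(M+1)}$. The number of paths in Remark 2 must therefore grow without bound as $\epsilon\to0$.

## VII. Conclusion and Future Work

Under standard complexity assumptions, we have located the limit of efficient improvement of the bound $r\sqrt C$ in two settings. With independent unit-variance Gaussian weights and Gaussian side information, its worst-case error can be reduced by every constant factor, but by no computable growing factor. With correlated Gaussian weights and unrestricted side information, no constant-factor reduction is possible.

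Theorem 1 does not address equal mean path lengths or non-Gaussian side information. Extending case 1 of Theorem 2 to unequal variances, and making its exponent polynomial in $1/\epsilon$, are natural next steps.

## Appendix

*Proof of Lemma 4:* If $c=0$, take $f_{uv}(0)=h_{uv}(0)$. Otherwise, put $d=(B+4)^2/\epsilon^2$ and $M=(4d+1)^d+1$.

First replace the means by reduced costs, using shortest mean distances from $u$. This shifts every $u$–$v$ path length by one known constant. We may thus assume that $\mu\ge0$ and that some path $\bar p$ has mean length zero.

Add $\bar p$ to the set $Q$ of Lemma 3. Since $(y-a)_+\le y^2/(4a)$ for $a>0$, deleting a path $p$ with $p^T\mu>0$ loses at most
$$\mathrm E\big((p-\bar p)^TX-p^T\mu\big)_+\le\frac{mc}{4p^T\mu}.$$
Deleting all paths of mean length greater than $Mm\sqrt c/\epsilon$ therefore loses at most $\epsilon\sqrt c/4$.

Next, round each mean up to a multiple of a rational $\omega$ with $\epsilon\sqrt c/(2m)\le\omega\le\epsilon\sqrt c/m$. This loses at most $\epsilon\sqrt c$. It now suffices to search over $M$-tuples of paths, with repetition allowed, whose rounded lengths are at most $4Mm^2\omega/\epsilon^2$.

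The *profile* of a tuple consists of its Gram matrix and its rounded lengths. Projecting $X$ onto the span of the tuple preserves feasibility and the estimated lengths of its paths. Tuples with equal Gram matrices are related by an isometry of their spans. Hence the best objective value for a tuple depends only on its profile.

We find one tuple for each attainable profile by advancing $M$ partial paths together, as in the pebbling method of [14]. Scan the edges in topological order. At each edge, any subset of the partial paths at its initial vertex may take it. Record the $M$ current vertices and the current profile, discarding states that exceed the length limit. A newly scanned edge belongs to none of the partial paths, so the state and the chosen subset determine the next state. Gram entries are integers between $0$ and $m$, so for fixed $\epsilon$ there are $m^{O(M^2)}$ states.

For each resulting tuple, find a rational matrix $A$ whose columns form an orthogonal basis of its span and have lengths in $[\frac12,1]$. A design on this span has the form $X=AKZ$, where $Z$ is standard normal and $K$ is square of order at most $M$. Feasibility means $\|AK\|_{\rm op}\le1$ and $\|AK\|_F^2\le c$. In particular, the entries of $K$ have magnitude at most $2\sqrt c$.

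Multiply an optimal $K$ by $1-\epsilon$. Round its entries to a rational grid with mesh between $\epsilon\sqrt{c/B}/(2M)$ and $\epsilon\sqrt{c/B}/M$. The rounding changes $AK$ by at most $\epsilon\min\{1,\sqrt c\}$ in Frobenius norm. The result is therefore feasible and loses at most $2\epsilon\sqrt{\ell_{uv}c}$.

The number of grid points is bounded in terms of $\epsilon$ alone. Test each for feasibility, evaluate its objective by quadrature, and subtract the error bound. Return the best design over all tuples, and let $f_{uv}(c)$ be its score, corrected for the initial shift. Restricting the paths and rounding the means up can only decrease the objective, so $f_{uv}(c)\le\mathrm Eh_{uv}(X)$. The losses above sum to $O(\epsilon)\sqrt{\ell_{uv}c}$. ■
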